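# A Short Proof of Convergence for Epidemic Population Games With Perturbed Best Response Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Park, Certório, Martins and La designed a dynamic payoff mechanism that steers an SIRS epidemic to a prescribed endemic equilibrium when the agents follow a perturbed best response rule. This paper gives a short, self-contained proof of their convergence theorem. As in the original, the transmission rate is assumed to stay bounded away from the epidemic threshold, on its endemic side. The target rate must lie strictly between the smallest and largest rates of the strategies, as the existence of the equilibrium requires. We reduce the population dynamics to one scalar equation, whose storage function is the area of a plane region. We then observe that a nonnegative function cannot decrease at a fixed rate forever. This yields one sequence of times along which the state approaches the equilibrium, and monotonicity of the Lyapunov function does the rest. The argument uses only calculus and needs no a priori bound on the state of the mechanism.

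*Index Terms:* Epidemic; Evolutionary Dynamics; Lyapunov Stability; Population Games.

## I. Introduction

In an epidemic population game [2], a planner offers rewards, agents respond by revising their strategies, and the mix of strategies sets the transmission rate of a disease. Park, Certório, Martins and La [1] treated agents who perceive payoffs with noise and follow a *Perturbed Best Response (PBR)* rule. Their main result [1, Theorem 1] is that the closed loop converges to the planner's chosen equilibrium, provided that the transmission rate stays bounded away from the epidemic threshold.

Our proof of that theorem has two ingredients. First, the payoff vector moves along a line, so the transmission rate obeys a scalar equation whatever the number of strategies. Second, once a nonincreasing Lyapunov function is available, it is enough to show that the state comes arbitrarily close to the equilibrium at *some* times. Such times can be selected by a single inequality.

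### A. Evolutionary Dynamics Model

We keep the model and notation of [1]. There are $n\ge2$ strategies. The population state $x(t)$ lies in the simplex $\mathbb X=\{x\in[0,1]^n\mid\sum_i x_i=1\}$, whose tangent space is $T\mathbb X$. The transmission rate is

$$\mathcal B(t)=\vec\beta'x(t),\qquad 0<\vec\beta_1<\dots<\vec\beta_n .$$

The payoff vector is $p=r-c(I)$, where $r$ is the reward vector and the intrinsic cost $c$ is a continuous function of the infectious fraction $I$. We write $\tilde c_i(I)=c_i(I)-c_n(I)$. The population evolves by

$$\dot x=C(p)-x. \tag{PBR EDM}$$

### B. PBR Learning Rule and Epidemic Population Game

The choice function is

$$C(p)=\operatorname*{arg\,max}_{z\in\operatorname{int}(\mathbb X)}\big(z'p-Q(z)\big), \tag{1}$$

where $Q$ is an admissible perturbation [3]. This means that $Q$ is twice continuously differentiable, its Hessian is positive definite on $T\mathbb X$, and $\|\nabla Q\|$ tends to infinity at the boundary of $\mathbb X$. The maximizer in (1) is the unique interior $z$ for which $p-\nabla Q(z)$ is orthogonal to $T\mathbb X$. It is continuous in $p$ by the implicit function theorem, and it is unchanged when the same number is added to every entry of $p$.

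The epidemic and the payoff mechanism are given by

$$
\begin{aligned}
\dot I&=\big(\mathcal B(1-I-R)-\sigma\big)I, &\qquad \dot q&=G(I,R,x,q),\\
\dot R&=\gamma I-\omega R, & r&=H(I,R,x,q),
\end{aligned}\tag{EPG}
$$

with $\sigma\ge\gamma>0$ and $\omega>0$. Initial conditions satisfy $I(0)\in(0,1]$, $R(0)\in[0,1-I(0)]$, $x(0)\in\mathbb X$ and $q(0)\in\mathbb R$. The conditions $I>0$, $R\ge0$ and $I+R\le1$ persist for all time. Put $\eta=\omega/(\omega+\gamma)$. If the rate were frozen at $\mathcal B>\sigma$, the endemic equilibrium would be

$$\hat I=\eta(1-\sigma/\mathcal B),\qquad \hat R=(1-\eta)(1-\sigma/\mathcal B).$$

### C. Problem Formulation and Paper Structure

Fix gains $\kappa,\upsilon>0$, a reward vector $\bar r$ and a target rate $\bar\beta>\sigma$. Let $\bar I,\bar R$ be the values of $\hat I,\hat R$ at $\mathcal B=\bar\beta$. The mechanism of [1] is

$$
\begin{aligned}
G&=\kappa\Big(\hat I-I+\eta\ln\frac{I}{\hat I}+\upsilon^2(\bar\beta-\mathcal B)+\frac{\mathcal B}{\gamma}(R-\hat R)(1-\eta-R)\Big),\\
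H&=q\vec\beta+\bar r+\tilde c(I)-\tilde c(\bar I).
\end{aligned}\tag{2}
$$

**Main Problem:** Prove by elementary means, under the hypotheses of [1, Theorem 1], that the state $(I,R,x,q)$ of this closed loop converges to the equilibrium at which $\mathcal B=\bar\beta$.

**Paper Structure:** In §II we compare our argument with earlier work. In §III we state the theorem and recover the budget guarantee and the anytime bound of [1]. We conclude in §IV. The complete proof of the theorem is Appendix A.

## II. Motivation and Comparative Literature Review

The closest work is [1], which contains the only earlier proof of the theorem known to us. That proof starts from the $\delta$-passivity of (PBR EDM) on the full simplex [5] and from a result of [3] on the Jacobian of $C$. It compares the storage functions with their dissipation rates. It then splits the set of times at which they are large into intervals, bounds the Lebesgue measure of that set, and excludes late excursions by contradiction. A separate perturbation argument gives the convergence of $q$. We use none of these steps. The corresponding work is done by Lemma 1, one differentiation, and inequality (11).

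Martins, Certório and La [2] introduced epidemic population games for noise-free rules. The epidemic function $U$ in (7) is theirs and is also used in [1]; logarithmic Lyapunov functions for SIRS models appear earlier, for example in [8]. We verify every property of $U$ that we need. Certório et al. [6] extend the design approach to other exogenous systems. Jeng and Martins [7] construct Lyapunov functions from Bregman divergences and conclude with LaSalle's principle. They assume Nash stationary rules and a compact state space for the mechanism, and neither assumption holds here.

Our storage function $W$ is the gap in Young's inequality [9] for a scalar response curve. Proposition 1 identifies it as a partial minimum of the PBR storage function of [4], [5]. Supplementing a weak Lyapunov function with an auxiliary function is Matrosov's idea [10]. See [11] for a generalization, [12] for strict Lyapunov functions built from such combinations, and [13] for a LaSalle-type version close in spirit to our Part 2. We invoke none of these theorems. Our contribution is the scalar reduction together with an auxiliary function for which the idea takes only a few lines.

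## III. A Solution to the Main Problem

Set $a=\bar r-\tilde c(\bar I)$. By (2), the payoff vector differs from $q\vec\beta+a$ by the same number in every entry. Multiplying (PBR EDM) by $\vec\beta'$ therefore gives

$$\dot{\mathcal B}=f(q)-\mathcal B,\qquad f(q):=\vec\beta'C(q\vec\beta+a). \tag{3}$$

Since $G$ depends on $x$ only through $\mathcal B$, the four scalars $(I,R,\mathcal B,q)$ form a closed system.

### A. Convergence

**Theorem 1** ([1, Theorem 1]). *Let $\bar r\in\mathbb R^n$ and $\max\{\sigma,\vec\beta_1\}<\bar\beta<\vec\beta_n$. Consider a solution of (EPG), (PBR EDM) and (2) such that $\mathcal B(t)\ge\mathcal B_{\min}$ for all $t\ge0$, for some $\mathcal B_{\min}>\sigma$. Then:*

1. *the equation $f(\bar q)=\bar\beta$ has a unique solution, and $q(t)\to\bar q$ and $\mathcal B(t)\to\bar\beta$ as $t\to\infty$;*
2. *$I(t)\to\bar I$, $R(t)\to\bar R$ and $x(t)\to C(\bar q\vec\beta+\bar r-\tilde c(\bar I))$.*

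The proof is in Appendix A.

**Remark 1.** The statement in [1] asks for $\bar\beta\in(\sigma,\vec\beta_n)$ and leaves $\bar\beta>\vec\beta_1$ implicit. That inequality is necessary: $C$ takes interior values, so $f>\vec\beta_1$, and no $\bar q$ exists when $\bar\beta\le\vec\beta_1$. Theorem 1 thus covers every case in which the limit named in [1] is defined. The hypothesis on $\mathcal B(t)$ is that of [1], and it holds automatically if $\vec\beta_1>\sigma$.

Given a budget $c^*$, the planner of [1] minimizes $\beta^*$ over $\beta^*\in(\sigma,\vec\beta_n)$ and $r^*\in\mathbb R^n_{\ge0}$ subject to

$$\beta^*=\vec\beta'x^*,\qquad {r^*}'x^*\le c^*, \tag{4}$$

where $x^*=C(r^*-\tilde c(I^*))$ and $I^*=\eta(1-\sigma/\beta^*)$.

**Corollary 1** ([1, Corollary 1]). *Let $(\bar\beta,\bar r)=(\beta^*,r^*)$ be a solution of this problem, and suppose that $\mathcal B(t)\ge\mathcal B_{\min}>\sigma$ for all $t\ge0$. Then $\mathcal B(t)\to\beta^*$, $r(t)\to r^*$ and $\lim_{t\to\infty} r'(t)x(t)\le c^*$.*

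*Proof.* By (4), $f(0)=\beta^*$, so $\beta^*>\vec\beta_1$ and Theorem 1 applies with $\bar q=0$. Hence $x(t)\to x^*$, and $r(t)\to r^*$ by (2) and the continuity of $\tilde c$. ∎

### B. Anytime Bound

The bound on infections in [1] uses the storage function

$$\mathcal S(x,p)=\max_{z\in\operatorname{int}(\mathbb X)}\big(z'p-Q(z)\big)-\big(x'p-Q(x)\big).$$

Passing to the scalar equation (3) does not weaken that bound. The functions $U$ and $W$ below are defined in (7) and (9).

**Proposition 1.** *For $q\in\mathbb R$ and $\mathcal B\in(\vec\beta_1,\vec\beta_n)$,*

$$W(q,\mathcal B)=\min\big\{\mathcal S(x,q\vec\beta+a)\ \big|\ x\in\operatorname{int}(\mathbb X),\ \vec\beta'x=\mathcal B\big\}. \tag{5}$$

*Under the hypotheses of Theorem 1, if $x(0)\in\operatorname{int}(\mathbb X)$, then for all $t\ge0$*

$$U(t)\le U(0)+\kappa^{-1}W(q(0),\mathcal B(0))\le U(0)+\kappa^{-1}\mathcal S(x(0),p(0)).$$

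The right-hand side is the level $\alpha_\kappa$ from which [1, §III-B] derives its upper bound on $I(t)$. The proof is in Appendix B, and it plays no part in Theorem 1.

## IV. Conclusions and Future Research Plans

We proved the convergence theorem of [1] from a scalar reduction, one Lyapunov identity and one sequence of times. The learning rule enters the scalar analysis only through the fact that $f$ is a continuous increasing bijection onto $(\vec\beta_1,\vec\beta_n)$. The lower bound on $\mathcal B(t)$ remains a hypothesis when $\vec\beta_1\le\sigma$. Determining exactly which initial conditions satisfy it is a question for further work.

## Appendix

### A. Proof of Theorem 1

We begin with the shape of $f$. The next lemma corresponds to [1, Lemma 2], and we prove it by the standard comparison of maximizers.

**Lemma 1.** *The function $f$ is a uniformly continuous, strictly increasing bijection from $\mathbb R$ onto $(\vec\beta_1,\vec\beta_n)$.*

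*Proof.* Since $C$ is continuous with interior values, $f$ is continuous with values in $(\vec\beta_1,\vec\beta_n)$. Let $q_1<q_2$, $p_k=q_k\vec\beta+a$ and $z_k=C(p_k)$. If $z_1=z_2$, the first-order conditions would make $\vec\beta$ orthogonal to $T\mathbb X$, which is false. So $z_1$ is strictly better than $z_2$ in (1) at $p_1$, and the reverse holds at $p_2$. Adding these two inequalities gives

$$0<(z_2-z_1)'(p_2-p_1)=(q_2-q_1)\big(f(q_2)-f(q_1)\big).$$

The convex function $Q$ lies above a tangent plane, so $M=\sup_z(z'a-Q(z))$ is finite. For every interior $z$, (1) gives

$$qf(q)+M\ge q\vec\beta'z+z'a-Q(z).$$

Dividing by $q$ and letting $q\to\pm\infty$ yields $f(-\infty)\le\vec\beta'z\le f(+\infty)$. As $z$ is arbitrary, the two limits are $\vec\beta_1$ and $\vec\beta_n$. A continuous function with finite limits at $\pm\infty$ is uniformly continuous. ∎

Let $g=f^{-1}$, which is continuous and increasing. Then $\bar q=g(\bar\beta)$ exists and is unique. By (3),

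$$\mathcal B(t)=e^{-t}\mathcal B(0)+\int_0^te^{s-t}f(q(s))\,ds\in(\vec\beta_1,\vec\beta_n)\quad\text{for } t>0, \tag{6}$$

so $g(\mathcal B(t))$ is defined for $t>0$. We work on $t\ge1$, which allows $x(0)$ to lie on the boundary of $\mathbb X$. The proof has three parts.

***Part 1.** A nonincreasing function $V\ge0$.* Let $h(s)=s-1-\ln s$. This function is nonnegative, vanishes only at $s=1$, and tends to infinity as $s\to0$ or $s\to\infty$. Define

$$U=\mathcal B\hat I\,h(I/\hat I)+\frac{\mathcal B^2}{2\gamma}(R-\hat R)^2+\frac{\upsilon^2}{2}(\mathcal B-\bar\beta)^2, \tag{7}$$

regarded as a function of $(I,R,\mathcal B)$. Since $\mathcal B\hat I=\eta(\mathcal B-\sigma)$ and $\mathcal B\hat R=(1-\eta)(\mathcal B-\sigma)$, its partial derivatives are

$$U_I=\frac{\mathcal B(I-\hat I)}{I},\qquad U_R=\frac{\mathcal B^2(R-\hat R)}{\gamma},$$

$$U_{\mathcal B}=I-\hat I-\eta\ln\frac I{\hat I}+\frac{\mathcal B}{\gamma}(R-\hat R)(R-1+\eta)+\upsilon^2(\mathcal B-\bar\beta)=-\frac{\dot q}{\kappa}.$$

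The epidemic equations can be written as

$$\dot I=-\mathcal BI\big[(I-\hat I)+(R-\hat R)\big],\qquad \dot R=\gamma(I-\hat I)-\omega(R-\hat R).$$

The mixed terms in $U_I\dot I+U_R\dot R$ cancel, leaving

$$\kappa\dot U=-\kappa\mathcal B^2\Big[(I-\hat I)^2+\frac\omega\gamma(R-\hat R)^2\Big]-\dot q\,\dot{\mathcal B}. \tag{8}$$

Next, let $W(q,\mathcal B)\ge0$ be the area enclosed by the graph of $f$ and the horizontal and vertical lines through the point $(q,\mathcal B)$. Slicing this region in the two directions gives

$$W(q,\mathcal B)=\int_{g(\mathcal B)}^{q}\big(f(s)-\mathcal B\big)\,ds=\int_{f(q)}^{\mathcal B}\big(g(y)-q\big)\,dy. \tag{9}$$

The first integral gives $W_q=f(q)-\mathcal B=\dot{\mathcal B}$, and the second gives $W_{\mathcal B}=g(\mathcal B)-q$. Both are continuous, so $W$ is $C^1$. Thus $V=\kappa U+W\ge0$ satisfies $\dot V=-D$, where

$$D=\kappa\mathcal B^2\Big[(I-\hat I)^2+\frac\omega\gamma(R-\hat R)^2\Big]+\big(q-g(\mathcal B)\big)\big(f(q)-\mathcal B\big). \tag{10}$$

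The last term is nonnegative because $f$ is increasing, so $V$ is nonincreasing.

In particular $U$ is bounded. Since $\hat I\ge\eta(1-\sigma/\mathcal B_{\min})>0$, it follows from (7) that $h(I/\hat I)$ is bounded, and hence so is $\ln(I/\hat I)$. All other terms of $G$ are bounded as well. Therefore $\dot q$ is bounded.

***Part 2.** $V(t)\to0$.* Let $P=W(q,\bar\beta)\ge0$. Its derivative $\dot P=(f(q)-\bar\beta)\dot q$ is bounded, say by $K$. For each integer $m\ge1$ the function $mV+P$ is nonnegative, so its derivative cannot stay below $-1/m$ on all of $[1,\infty)$. Choose a time $t_m\ge1$ with

$$\dot P(t_m)-mD(t_m)\ge-\frac1m. \tag{11}$$

Then $D(t_m)\le(K+1)/m$ and $\dot P(t_m)\ge-1/m$. In the rest of this part, all quantities are evaluated at $t_m$ and $m\to\infty$.

Since $D\to0$, (10) gives $I-\hat I\to0$ and $R-\hat R\to0$. The lower bound on $\hat I$ then gives $\ln(I/\hat I)\to0$. We also have $f(q)-\mathcal B\to0$. Indeed, by uniform continuity, for each $\epsilon>0$ there is $\delta>0$ such that $|f(q)-\mathcal B|\ge\epsilon$ forces $|q-g(\mathcal B)|\ge\delta$, and hence $D\ge\epsilon\delta$.

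Substituting these limits in (2) gives $\dot q=\kappa\upsilon^2(\bar\beta-f(q))+o(1)$. As $f$ is bounded,

$$-\frac1m\le\dot P=-\kappa\upsilon^2\big(f(q)-\bar\beta\big)^2+o(1).$$

Therefore $f(q)\to\bar\beta$, and so $(I,R,\mathcal B,q)(t_m)\to(\bar I,\bar R,\bar\beta,\bar q)$. At this point $V$ is continuous and equals zero. Hence $\inf_{t\ge1}V(t)=0$, and since $V$ is nonincreasing, $V(t)\to0$ as $t\to\infty$.

***Part 3.** The state converges.* By Part 2, $W$ and each of the three terms in (7) tend to zero. From (7) we obtain $\mathcal B\to\bar\beta$, $R\to\bar R$ and $I\to\bar I$.

Fix $\epsilon>0$. For large $t$ we have $|g(\mathcal B)-\bar q|<\epsilon$. The function $W(\cdot,\mathcal B)$ increases with the distance from $g(\mathcal B)$ on either side. So at any such time, $|q-\bar q|\ge\epsilon$ would imply

$$W(q,\mathcal B)\ge\min_{\pm}W(\bar q\pm\epsilon,\mathcal B).$$

As $t\to\infty$, the left side tends to zero, while the right side tends to $\min_\pm W(\bar q\pm\epsilon,\bar\beta)>0$. Thus $|q-\bar q|<\epsilon$ for all large $t$, that is, $q\to\bar q$. Finally,

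$$x(t)=e^{-t}x(0)+\int_0^te^{s-t}\,C\big(q(s)\vec\beta+a\big)\,ds\ \longrightarrow\ C(\bar q\vec\beta+a).\qquad ∎$$

### B. Proof of Proposition 1

Let $F(q)=\max_z\big(z'(q\vec\beta+a)-Q(z)\big)$. Testing with $z=C(q\vec\beta+a)$ gives $F(s)\ge F(q)+(s-q)f(q)$ for all $s$ and $q$. Since $f$ is continuous, $dF/dq=f$. For interior $x$ with $\vec\beta'x=\mathcal B$, it follows that

$$
\begin{aligned}
\mathcal S(x,q\vec\beta+a)-\mathcal S\big(x,g(\mathcal B)\vec\beta+a\big)
&=F(q)-F(g(\mathcal B))-\big(q-g(\mathcal B)\big)\mathcal B\\
&=W(q,\mathcal B).
\end{aligned}
$$

The subtracted value of $\mathcal S$ is nonnegative. It vanishes at $x=C(g(\mathcal B)\vec\beta+a)$, which satisfies $\vec\beta'x=\mathcal B$. This proves (5).

If $x(0)$ is interior, the identity $\dot V=-D\le0$ holds from $t=0$, so $\kappa U(t)\le V(t)\le V(0)$. This is the first inequality of the proposition. The second follows from (5), because $\mathcal S$ is unchanged when the same number is added to every payoff. ∎
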